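# The Price of Many Dominating Points in Rare-Event Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling for rare events of neural networks and random forests commonly mixes Gaussians centered at the $r$ dominating points of the rare-event set. The guarantee for this scheme, like the classical guarantee for a union of $r$ events, loses a factor $r$. We ask whether this loss is necessary. For a union of $r$ half-spaces with probability $p$, in any dimension, we give a deterministic convex program whose solution is a mixture of mean shifts with relative variance $O(\sqrt{r\log(r/p)})$. We show that some mixture always attains $O(r^{0.279}\sqrt{\log(r/p)})$. Both bounds also hold for the largest likelihood ratio on the event, divided by $p$. Conversely, for a ReLU network with one hidden layer, every mixture of mean shifts loses a power of $r$ in variance and a factor $r^{1/8}$ in the likelihood ratio. We also obtain bounds sublinear in $r$ for nonconvex predictors.

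## 1. Introduction

Safety evaluation of a learning-based system often comes down to estimating the small probability that a predictor crosses a threshold under random input. Crude Monte Carlo rarely observes such an event. Importance sampling (IS) therefore draws inputs from a distribution that favors the event and corrects the output by a likelihood ratio.

For Gaussian inputs, Bai, Huang, Lam and Zhao [1] construct such a distribution for neural networks and random forests. They locate the dominating points of the rare-event set by sequential mixed integer programming and give equal weight to a Gaussian centered at each. Their second-moment bound is proportional to the number $r$ of these points. This is harmless when the predictor is fixed and the threshold grows. However, $r$ is already 217 in one of their ten-dimensional experiments, and it can be exponential in the size of the network.

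We ask how much of this factor can be removed by using the same information better. More specifically, we keep the sampler within the class of mixtures of mean shifts, and allow both weights and centers to depend on the dominating points. There are two easy extremes. Points that are far apart describe nearly disjoint events, so the probability grows along with $r$. Points that are close together can share a component. The difficulty is to handle configurations with overlap at many scales.

We find that the true worst-case price is a power of $r$ with exponent strictly between zero and one. The table summarizes our results for unions of half-spaces. It omits factors polynomial in $\log r$ and in the distances of the dominating points from the mean, and $c>0$ is an absolute constant.

| Sampler | Relative second moment | Largest likelihood ratio over $p$ |
|---|---|---|
| Equal weights at the dominating points | $r$ | $r$ |
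| Best weights at the dominating points | between $r^c$ and $r^{0.94}$ | $r$ |
| Algorithm 1 | at most $r^{1/2}$ | at most $r^{1/2}$ |
| Best mixture of mean shifts | between $r^c$ and $r^{0.279}$ | between $r^{1/8}$ and $r^{0.279}$ |

We do not determine the exact exponents, and the constants are not optimized.

Section 2 reviews related work and Section 3 states the problem. Section 4 gives the algorithm and the upper bounds. Section 5 gives the lower bounds. Section 6 contains all proofs.

## 2. Related Work

Mixtures over dominating points go back to Sadowsky and Bucklew [2]. Later work shows that less significant points can be dropped under a weaker efficiency criterion [3], and that one extra tilt can sometimes replace many [4]. These results fix the geometry and let the rarity grow. Bai, Dieker and Lam [5] show that the polynomial order of the relative error can grow with the dimension. He and Owen [6] choose mixture weights by convex optimization; Theorem 3(b) bounds what optimal weights achieve in our setting.

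For a union of $r$ events, the ALOE sampler of Owen, Maximov and Chertkov [7] mixes the conditional distributions. Its relative second moment is at most $(r+r^{-1}+2)/4$. Proposition 1 shows that this linear order is attained by Gaussian half-spaces. We know of no earlier worst-case bound sublinear in $r$ for either kind of mixture. Our bounds concern the number of samples. We do not claim to improve on the total running time of Karp, Luby and Madras [8] for explicitly given unions.

Our proofs draw on the theory of Gaussian processes. The quantity $W$ in Section 6 is a weighted Shtarkov integral, whose unweighted form is studied by Mourtada [9]. Liu [10] relates Gaussian suprema to rate–distortion functions. The idea of bounding them below by integrated Bayes risks is taken from Zadik [11]. The subgaussian comparison theorems in [12, 13] lose a constant dilation, which can change a rare-event probability by a power. We need a comparison without dilation.

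Several other devices are borrowed. We use stochastic localization [14], the drift representation of entropy [15], arithmetic–geometric mean certificates for exponential sums [16], and selection by exponential clocks [17]. Lemma 1 is akin to Nazarov's $O(\sqrt{\log r})$ bound on the Gaussian surface area of a polytope; see [18].

## 3. Problem Setting

### 3.1 Rare-Event Sets and Dominating Points

After an affine change of variables, the input is $X\sim N(0,I_d)$, with law $P$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. Given a predictor $g$ and a threshold $\gamma$, let $S=\{x:g(x)\ge\gamma\}$ and $p=P(S)>0$.

We are given distinct points $a_i=t_iv_i$, with $|v_i|=1$ and $0<t_1\le\dots\le t_r$, such that
$$
S\subseteq U:=\bigcup_{i=1}^rH_i,\qquad H_i=\{x:v_i\cdot x\ge t_i\}.
$$
The dominating points of [1] have this covering property, and we use no other property of them. Put
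$$
T=\Big\lceil\sqrt{t_1^2+2\log r}\,\Big\rceil .
$$
Since $p\le re^{-t_1^2/2}$, we have $T\le1+2\sqrt{\log(r/p)}$.

**Example 1 (Convex predictors).** Suppose that $g$ is a maximum of finitely many affine functions and $g(0)<\gamma$. This covers ReLU networks with nonnegative weights after the first layer, and the robustness metric of a linear multiclass classifier. Then $S$ is a union of half-spaces. Taking the $a_i$ to be their points nearest the origin gives $S=U$. These are exactly the dominating points when no $a_i$ lies in another $H_j$.

**Example 2 (General networks and forests).** In general, $S$ fills only part of each $H_i$. We measure this by
$$
\kappa=\max_i\frac{e^{-t_i^2/2}}{P(S\cap H_i)}\ \ge 1,
$$
the worst loss in the Chernoff bound at a single dominating point. If $S=U$, then $\kappa\le\sqrt{2\pi}(1+t_r)$.

### 3.2 Mixture Importance Sampling

Let $\ell_c(x)=c\cdot x-|c|^2/2$. For a probability measure $\pi$ on $\mathbb R^d$, the mixture $\int N(c,I_d)\,\pi(dc)$ has density
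$$
h_\pi(x)=\int e^{\ell_c(x)}\,\pi(dc)
$$
with respect to $P$. If $\tilde X$ is drawn from this mixture, then $Z=\mathbf 1_S(\tilde X)/h_\pi(\tilde X)$ is unbiased for $p$. We use two efficiency measures:
$$
V(\pi)=\frac{\tilde E[Z^2]}{p^2},\qquad R(\pi)=\frac1p\,\sup_{x\in S}\frac1{h_\pi(x)} .
$$
Clearly $V\le R$. By the multiplicative Chernoff bound, $3R\,\varepsilon^{-2}\log(2/\delta)$ samples give relative error at most $\varepsilon<1$ with probability $1-\delta$.

For equal weights at the $a_i$, the argument in [1] gives $R\le re^{-t_1^2/2}/p$. This is at most $\kappa r$, and it is $O(Tr)$ when $S=U$.

## 4. Efficient Importance Sampling via Convex Programming

The usual scheme covers $H_i$ by one component. We cover it by the geometric mean of two: a *hub* $b$, which many half-spaces may share, and a reflection of the hub that belongs to $H_i$ alone. For a cluster of $k$ nearby points, we can give the hub weight $\sqrt k$ and each reflection weight $1/\sqrt k$. Every geometric mean then has weight one, at total cost $2\sqrt k$ instead of $k$.

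Define
$$
c_i(b)=(t_i+v_i\cdot b)_+\,v_i-b,\qquad
K_i(b)=\exp\Big\{\tfrac12(t_i+v_i\cdot b)_+^2-|b|^2\Big\}.
$$

**Algorithm 1: Constructing the mixture from the dominating points.**

*Input:* $a_1,\dots,a_r$. *Output:* a mixing measure $\pi$ and a bound $M$.

1. Form the hub set $\mathcal B=\{a_1,\dots,a_r\}\cup\{kv_j:\ k=0,\dots,T,\ j=1,\dots,r\}$.
2. Over probability vectors $u$ on $\mathcal B$, solve
$$
M^2=\min_u\sum_{i=1}^r\frac1{\bar K_i},\qquad \bar K_i=\sum_{b\in\mathcal B}u_bK_i(b).
$$
3. With the optimal $u$, return $M$ and
$$
\pi=\frac12\sum_bu_b\,\delta_b+\frac12\sum_{i,b}\frac{u_bK_i(b)}{M^2\bar K_i^2}\,\delta_{c_i(b)} .
$$

Step 2 is an explicit convex program in $O(rT)$ variables. It needs no simulation and no further access to $g$.

**Theorem 1.** *The output of Algorithm 1 satisfies $1/h_\pi\le M$ on $U$, and*
$$
M\le\min\Big\{\sum_{i=1}^re^{-t_i^2/2},\ \ 42\,T\sqrt r\,P(U)\Big\}.
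$$
*In particular, if $S=U$, then $V(\pi)\le R(\pi)\le42\,T\sqrt r$.*

By the first term, the guarantee is never worse than that of [1]. The mixture can also be thinned so that a sample costs the same order of work as in [1].

**Corollary 1.** *There is a mixture with at most $2r$ of these centers whose likelihood ratio on $U$ is at most $6M\sqrt{\log(44r)}$.*

Using hubs at a continuum of scales improves the exponent. Let $\alpha=0.2784\ldots$ be the solution of $\log(1/\alpha)=1+\alpha$.

**Theorem 2.** *There is a finitely supported $\pi$ such that $1/h_\pi\le23\,Tr^\alpha P(U)$ on $U$. In particular, if $S=U$, then $V(\pi)\le R(\pi)\le23\,Tr^\alpha$.*

Theorem 2 is an existence statement. The factor $T$ cannot be dropped from the bound on $R$: when $r=1$ and $S=H_1$, every $\pi$ has $h_\pi(a_1)\le e^{t_1^2/2}$, so $R(\pi)\ge\sqrt{2\pi}\,t_1$.

A by-product is a subgaussian comparison without dilation. The union bound would give the same statement with $r$ in place of $r^\alpha$.

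**Corollary 2.** *If a random vector $\xi$ satisfies $Ee^{c\cdot\xi}\le e^{|c|^2/2}$ for all $c$, then $\Pr(\xi\in U)\le23\,Tr^\alpha P(U)$.*

For nonconvex predictors, $P(U)$ may be much larger than $p$. The next result is stated in terms of $p$ and the local quantity $\kappa$.

**Theorem 3.** *Let $g$ be any predictor with $\kappa<\infty$.*

*(a) The output of Algorithm 1 satisfies $V(\pi)\le R(\pi)\le\kappa^2r^{0.883}$.*

*(b) The variance-minimizing $\pi$ supported on $\{a_1,\dots,a_r\}$ satisfies $V(\pi)\le\kappa^3r^{0.94}$.*

These bounds improve on $\kappa r$ once $r$ exceeds a fixed power of $\kappa$.

Algorithm 1 also extends to Gaussian mixture inputs with weights $\lambda_j$. Run it for each component, obtaining a bound $M_j$, and mix the resulting samplers with weights proportional to $\lambda_jM_j$. The likelihood ratio on $S$ is then at most $\sum_j\lambda_jM_j$.

## 5. Lower Bounds for Prediction Models

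We first show that the standard schemes do lose a factor of order $r$. All the $t_i$ are equal in the following example, so it also covers weights proportional to $P(H_i)$.

**Proposition 1.** *Let $r\ge2$ and $t\ge\sqrt{\log r}$. There is a convex predictor with $r$ dominating points, all at distance $t$, for which the equal-weight mixture and ALOE both have relative second moment at least $r/5$. Moreover, every $\pi$ supported on the dominating points has $R(\pi)\ge r$.*

Thus the centers must move if $R$ is to be sublinear. Next we show that no choice of centers removes the power of $r$.

**Theorem 4.** *Let*
$$
g(x)=\sum_{j=1}^d\big(\max\{x_j,0\}+\max\{-x_j,0\}\big),\qquad\gamma=\tfrac54d .
$$
*Then $S=U$, with $r=2^d$ dominating points, and every probability measure $\pi$ on $\mathbb R^d$ has $R(\pi)\ge r^{1/8}$. There is also an absolute constant $c>0$ such that, for all large $d$, every $\pi$ has $V(\pi)\ge r^c$.*

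Here $T$ and $\kappa$ are only $O(\sqrt{\log r})$, so the loss does not come from any single dominating point. Since $\log(1/p)$ has order $d$, no sequence of mixtures of mean shifts is asymptotically optimal for these networks, however many components it uses.

## 6. Proof of Theorems

We write $D$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. We repeatedly use Gibbs' inequality
$$
\log\int e^f\,d\nu\ \ge\ \int f\,d\nu'-D(\nu'\|\nu).\tag{1}
$$

The first lemma replaces the indicator of $U$ by a maximum of exponentials. It uses two published facts.

- A log-concave real random variable with standard deviation $\sigma$ exceeds its mean with probability at least $1/e$. Its density at the mean is at least $1/(8\sigma)$ [19, Lemmas 5.4 and 5.5].
- Under $N(c,I_d)$ conditioned on a convex set, each unit linear functional is log-concave and has variance at most one [20].

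**Lemma 1.** *There are $\theta_i>0$, each satisfying $\theta_i\le T$ or $\theta_i=t_i$, such that*
$$
E\max_ie^{\theta_i(v_i\cdot X-t_i)}\le22\,T\,P(U).
$$

*Proof.* Let $\xi_i=v_i\cdot X-t_i$ and $N=\{i:t_i\le T\}$, and note that $1\in N$. For small $\varepsilon>0$, let $\theta$ minimize
$$
\Psi(\theta)=E\max_{i\in N}e^{\theta_i\xi_i}\quad\text{over }[\varepsilon,T]^N .
$$
Let $C_i$ be the polyhedron on which $i$ attains the maximum, and put $\Psi_i=E[e^{\theta_i\xi_i};C_i]$. Ignore cells of probability zero. Let $Q_i$ be $N(\theta_iv_i,I_d)$ conditioned on $C_i$. Ties have probability zero, so $\Psi=\sum_i\Psi_i$ and $\partial\Psi/\partial\theta_i=\Psi_iE_{Q_i}\xi_i$.

We claim that $E_{Q_i}\xi_i\ge0$, with equality when $\theta_i>\varepsilon$. Optimality gives "$\ge$" if $\theta_i<T$ and "$\le$" if $\theta_i>\varepsilon$. If $\theta_i=T$, then $C_i+sv_i\subseteq C_i$ for all $s\ge0$. Given the coordinates orthogonal to $v_i$, the $Q_i$-law of $v_i\cdot X$ is then $N(T,1)$ conditioned on an upper half-line or on the whole line. Its mean is at least $T\ge t_i$, which proves the claim.

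Suppose $\theta_i>\varepsilon$. Let $f$ and $\bar F$ be the density and survival function of $\xi_i$ under $Q_i$. Then $\bar F(0)\ge1/e$ and $f(0)\ge1/8$. Log-concavity gives $\bar F(y)\le\bar F(0)e^{-yf(0)/\bar F(0)}$. Hence
$$
\frac{P(C_i\cap H_i)}{\Psi_i}=E_{Q_i}[e^{-\theta_i\xi_i};\xi_i\ge0]
=\bar F(0)-\theta_i\int_0^\infty e^{-\theta_iy}\bar F(y)\,dy
\ge\Big(\frac1{\bar F(0)}+\frac{\theta_i}{f(0)}\Big)^{-1}\ge\frac1{e+8T}.
$$
If $\theta_i=\varepsilon$, then $Q_i(\xi_i\ge0)\ge1/e$ gives
$$
\Psi_i\le eP(C_i\cap H_i)+eE[e^{\varepsilon|\xi_i|}-1].
$$
Summing over $i$ and taking $\varepsilon$ small gives $\Psi\le11\,TP(U)$.

For $i\notin N$, take $\theta_i=t_i$. These indices add at most
$$
\sum_{i\notin N}e^{-t_i^2/2}\le e^{-t_1^2/2}\le Ee^{\theta_1\xi_1}\le\Psi.\qquad\blacksquare
$$

Given any $\theta_i>0$, write
$$
z_i=\theta_iv_i,\qquad w_i=e^{\theta_i^2/2-\theta_it_i},\qquad W=E\max_iw_ie^{\ell_{z_i}(X)}.\tag{2}
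$$
Then $w_ie^{\ell_{z_i}(x)}=e^{\theta_i(v_i\cdot x-t_i)}$, so $W$ is the expectation in Lemma 1.

To bound $W$ below, let $J$ be any random index and put $A=z_J$. Observe $Y_s=sA+B_s$, where $B$ is an independent Brownian motion. Let $\mathcal F_s$ be the filtration of $Y$, and set
$$
m_s=E[A\mid\mathcal F_s],\qquad I(s)=I(J;Y_{[0,s]})\le\log r .
$$
The bounded martingale $m_s$ converges to $A$. The innovation $\hat B_s=Y_s-\int_0^sm_u\,du$ is an $\mathcal F_s$-Brownian motion. Duncan's identity [21] states that
$$
I'(s)=\tfrac12E|A-m_s|^2 .\tag{3}
$$

**Lemma 2.** *If $\eta:[0,\infty)\to[0,1]$ is measurable and $\int\eta^2\le1$, then*
$$
\log W\ge E\log w_J+\int_0^\infty(2\eta-\eta^2)\,I'\,ds .
$$

*Proof.* Increasing $\eta$ within $[0,1]$ increases the right side, so assume $\int\eta^2=1$. Put
$$
X'=\int_0^\infty\eta\,d\hat B+\int_0^\infty\eta^2m_s\,ds,\qquad
\Lambda=\exp\Big\{-\int_0^\infty\eta\,m_s\cdot d\hat B-\frac12\int_0^\infty\eta^2|m_s|^2ds\Big\}.
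$$
The last integral is bounded. By Girsanov's theorem, $X'$ is standard Gaussian under the measure with density $\Lambda$. Thus $W\ge E[\Lambda w_Je^{\ell_A(X')}]$, and Jensen's inequality gives
$$
\log W\ge E\log w_J+E[A\cdot X']-\tfrac12E|A|^2-\tfrac12\int\eta^2E|m_s|^2ds .
$$
Since $d\hat B=(A-m_s)\,ds+dB$, identity (3) gives
$$
E[A\cdot X']=\int2\eta I'\,ds+\int\eta^2E|m_s|^2ds .
$$
Finally, $E|A|^2=\int\eta^2(E|m_s|^2+2I')\,ds$. Substituting proves the lemma. $\blacksquare$

**Proof of Theorem 1.** Let $\lambda=(t_i+v_i\cdot b)_+$. For $x\in H_i$,
$$
\ell_b(x)+\ell_{c_i(b)}(x)\ge\lambda(t_i+v_i\cdot b)-\lambda^2/2-|b|^2=\log K_i(b).\tag{4}
$$
Each of the two parts of $\pi$ has mass $1/2$. By (4) and the arithmetic–geometric mean inequality, on $H_i$ we have
$$
h_\pi\ge\sum_b\frac{u_b}2\Big(e^{\ell_b}+\frac{K_i(b)}{M^2\bar K_i^2}e^{\ell_{c_i(b)}}\Big)\ge\sum_b\frac{u_bK_i(b)}{M\bar K_i}=\frac1M .
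$$
Since $K_i(a_i)=e^{t_i^2}$, the feasible choice $u_{a_i}\propto e^{-t_i^2/2}$ shows that $M\le\sum_ie^{-t_i^2/2}$.

For the second bound, let $J$ have law $q_i=1/(M^2\bar K_i)$. Optimality of $u$ gives $\sum_iK_i(b)/\bar K_i^2\le M^2$, that is,
$$
\sum_iq_i\cdot q_iK_i(b)\le M^{-2}\qquad\text{for all }b\in\mathcal B .\tag{5}
$$
The middle expression in (4) is maximized over $\lambda\ge0$ by the stated $\lambda$. Evaluating it at $2\theta_i$ instead gives
$$
\log K_i(b)\ge-2\log w_i-|z_i-b|^2 .
$$
Let $b^*$ be any random hub jointly distributed with $J$. Apply (1) to (5), with $\nu=q$ and $\nu'$ the law of $J$ given $b^*=b$, and average over $b^*$. Since $-E\log q_J\le\log r$, we obtain
$$
2\log M\le\log r+2E\log w_J+I(J;b^*)+E|A-b^*|^2 .\tag{6}
$$
This holds for any choice of the $\theta_i$ in (2).

Take the $\theta_i$ from Lemma 1. Draw $J'$ from the posterior of $J$ given $\mathcal F_s$, conditionally independently of $J$. Let $b^*$ be a hub within distance $1/2$ of $z_{J'}$. Then $I(J;b^*)\le I(s)$ and $E|A-z_{J'}|^2=4I'(s)$. Using $|x+y|^2\le\frac54|x|^2+5|y|^2$ in (6) gives, for every $s$,
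$$
I(s)+5I'(s)\ge G:=2\log M-\log r-2E\log w_J-\tfrac54 .
$$
Integrating gives $I(s)\ge G(1-e^{-s/5})$.

Write $y=e^{-s/5}$ and choose $\eta=y/(1+y)$. Then $\int\eta^2ds=5(\log2-\frac12)<1$. The function $\psi=2\eta-\eta^2=1-(1+y)^{-2}$ decreases to zero in $s$. Integrating by parts twice,
$$
\int_0^\infty\psi I'\,ds=\int_0^\infty(-\psi')I\,ds\ge G\int_0^1\big(1-(1+y)^{-2}\big)\,dy=\frac G2 .
$$
Lemma 2 now gives $M\le e^{5/8}\sqrt r\,W$. Lemma 1 completes the proof, since $22e^{5/8}<42$. $\blacksquare$

**Proof of Corollary 1.** By Carathéodory's theorem we may assume, without changing the $\bar K_i$, that $u$ has $n\le r+1$ atoms. Attach independent standard exponentials $\zeta_b$ to them and put $\tilde u_b=u_b/\zeta_b$. Let $b_i$ maximize $\tilde u_bK_i(b)$, with maximum $k_i$.

The variable $1/k_i$ is exponential with mean $1/\bar K_i$. Hence $\sum_i1/k_i\le4M^2$ with probability at least $3/4$. Also,
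$$
\Pr\big(\min_b\zeta_b<\tfrac1{8n}\big)\le\tfrac18,\qquad E\big[\zeta_b^{-1};\zeta_b\ge\tfrac1{8n}\big]\le1+\log(8n)\le\log(44r).
$$
Hence $\sum_b\tilde u_b\le8\log(44r)$ with probability at least $3/4$.

Fix an outcome where both bounds hold. Keep only the hubs $b_i$, and rescale $\tilde u$ and the $k_i$ by a common factor so that $\tilde u$ has mass one. Then $M_1^2:=\sum_i1/k_i\le32\log(44r)M^2$. By (4) and the arithmetic–geometric mean inequality, the mixing measure
$$
\tfrac12\tilde u+\tfrac12\sum_i(M_1^2k_i)^{-1}\delta_{c_i(b_i)}
$$
has $h\ge1/M_1$ on $U$. $\blacksquare$

**Proof of Theorem 2.** Use (2) with the $\theta_i$ from Lemma 1. Let $\mathcal C$ be the set of $y\in\mathbb R^r$ for which some finitely supported probability measure $\pi$ satisfies
$$
\log h_\pi(x)\ge y_i+\ell_{z_i}(x)\qquad\text{for all }x\text{ and }i .
$$
This set is convex, by concavity of the logarithm, and it is downward closed. Exponentiating and integrating against $P$ shows that $\mathcal C\subseteq(-\infty,0]^r$.

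It suffices to show that the point $y^*$ with $y_i^*=\log(w_i/(r^\alpha W))$ lies in the closure of $\mathcal C$. Indeed, $w_ie^{\ell_{z_i}}\ge1$ on $H_i$, and $W\le22\,TP(U)$. By separation, it is enough to prove
$$
\sup_{y\in\mathcal C}q\cdot y\ge q\cdot y^*\tag{7}
$$
for every probability vector $q$. We may take $q$ strictly positive, because $\mathcal C\subseteq(-\infty,0]^r$ lets us perturb a strictly separating $q$.

Let $J\sim q$, and use the observation process above. Define $\beta$ and $\eta$ by
$$
\beta(0)=1,\qquad\beta'=\eta(1-\eta),\qquad\eta=1/\beta-\alpha .
$$
Then $\beta$ increases to $1/\alpha$, $\eta$ takes values in $(0,1)$, and
$$
\beta'+1/\beta=\alpha+2\eta-\eta^2 .\tag{8}
$$
By the definition of $\alpha$,
$$
\int_0^\infty\eta^2ds=\int_1^{1/\alpha}\frac{1-\alpha\beta}{(1+\alpha)\beta-1}\,d\beta=\frac{2\log(1/\alpha)}{(1+\alpha)^2}-\frac{1-\alpha}{1+\alpha}=1 .
$$

Let $\tau\in(0,\infty]$ be independent of $(J,Y)$, with $\Pr(\tau>s)=1/\beta(s)$. Define the random center
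$$
C=m_0+\int_0^\tau\beta\,dm=\beta(\tau)m_\tau-\int_0^\tau\beta'm_s\,ds .
$$
The second form shows that $C$ is bounded. Moreover,
$$
C-A=\int_0^\infty\big(\beta(s)\mathbf 1_{s<\tau}-1\big)\,dm_s .
$$
The integrand is independent of $(J,Y)$, with mean zero and variance $\beta(s)-1$. Hence $E[C\mid J]=A$. By (3) and integration by parts,
$$
\tfrac12E|C-A|^2=\int(\beta-1)\,d(-I')=\int\beta'I'\,ds .
$$
Since $C$ is a function of $\tau$ and $Y_{[0,\tau]}$,
$$
I(J;C)\le E\,I(\tau)=\int I'/\beta\,ds .
$$
Adding these and using (8) and Lemma 2,
$$
\tfrac12E|C-A|^2+I(J;C)\le\alpha\log r+\log W-E\log w_J=-q\cdot y^* .\tag{9}
$$

Round $C$ randomly and without bias to a fine grid. This makes its support finite, preserves $E[C\mid J]=A$, and increases the left side of (9) by an arbitrarily small amount. Let $\pi$ be the law of the rounded $C$, and let $\pi_i$ be its law given $J=i$. By (1), for all $x$,
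$$
\log h_\pi(x)\ge\ell_{z_i}(x)-\tfrac12E\big[|C-z_i|^2\mid J=i\big]-D(\pi_i\|\pi).
$$
This exhibits a point $y\in\mathcal C$ for which $-q\cdot y$ equals the left side of (9). Thus (7) holds. $\blacksquare$

**Proof of Corollary 2.** For the $\pi$ of Theorem 2, we have $\mathbf 1_U\le23\,Tr^\alpha P(U)\,h_\pi$ and $Eh_\pi(\xi)\le1$. $\blacksquare$

For Theorem 3 we need a version of Lemma 2 whose construction stays inside $S$. We use two further facts.

- A path law with finite relative entropy with respect to Wiener measure has the form $dY=\Theta_s\,ds+dB$ with $\Theta$ adapted to $Y$. Its relative entropy is $\frac12E\int|\Theta_s|^2ds$. This is due to Föllmer; see [15].
- If the drift may also depend on $J$, then $I(J;Y_{[0,s]})=\frac12\int_0^sE\big|\Theta_u-E[\Theta_u\mid\mathcal F_u]\big|^2du$ [22].

**Lemma 3.** *Let $J$ be any random index, $A=a_J$ and $\rho=\frac12E|A|^2$. Define*
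$$
\Gamma=\inf_Y\Big\{I(J;Y)+2E\big|A-E[A\mid Y]\big|^2\Big\}\in[0,\log r],
$$
*where $Y$ ranges over random elements jointly distributed with $J$. Then*
$$
\log p+\rho\ge(1-e^{-1/8})\,\Gamma-2\log\kappa .
$$

*Proof.* Given $J=i$, draw $Y_1$ from $P$ conditioned on $S\cap H_i$. Join $0$ to $Y_1$ by a Brownian bridge on $[0,1]$, and put $I(s)=I(J;Y_{[0,s]})$. Then $I(1)=I(J;Y_1)$. Since $Y_1\in S$,
$$
-\log p\le D(\mathrm{law}(Y_1)\|P)=-E\log P(S\cap H_J)-I(1)\le\rho+\log\kappa-I(1).\tag{10}
$$

Given $J=i$, the density of $Y$ with respect to Brownian motion with drift $a_i$ is
$$
\mathbf 1_{S\cap H_i}(Y_1)\,e^{-\ell_{a_i}(Y_1)}/P(S\cap H_i)\le\kappa .
$$
Hence $Y$ has drift $A+\Delta_s$, where $\frac12E\int_0^1|\Delta_s|^2ds\le\log\kappa$. Writing $A=(A+\Delta_s)-\Delta_s$ gives, for almost every $s$,
$$
E\big|A-E[A\mid\mathcal F_s]\big|^2\le4I'(s)+2E|\Delta_s|^2 .
$$
Therefore $\Gamma\le I(s)+8I'(s)+4E|\Delta_s|^2$. Multiplying by $e^{(s-1)/8}/8$ and integrating over $[0,1]$ yields
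$$
I(1)\ge(1-e^{-1/8})\Gamma-\log\kappa .
$$
Combine this with (10). $\blacksquare$

**Proof of Theorem 3.** (a) Apply (6) with $\theta_i=t_i$, so that $E\log w_J=-\rho$. For any $Y$, take $b^*=a_{J'}$, where $J'$ is a posterior draw given $Y$. This gives $2\log M\le\log r-2\rho+\Gamma$. By Lemma 3 and $\Gamma\le\log r$,
$$
\log(M/p)\le\tfrac12\log r+\big(e^{-1/8}-\tfrac12\big)\Gamma+2\log\kappa\le e^{-1/8}\log r+2\log\kappa .
$$
Finally, $e^{-1/8}<0.883$.

(b) Let $h$ minimize $E[\mathbf 1_S(X)/h_q(X)]$ over mixing weights $q$ on the $a_i$, and call the minimum $F$. Let $\xi$ have density $\mathbf 1_S/(Fh)$ with respect to $P$, and let $D_0=D(\mathrm{law}(\xi)\|P)$. Then $D_0\ge-\log p$. First-order optimality gives $E[h_q(\xi)/h(\xi)]\le1$ for all $q$. By Jensen's inequality,
$$
\log F=-D_0-E\log h(\xi)\le-D_0-E\log h_q(\xi).\tag{11}
$$
If a bounded random vector $C$ with law $\pi$ is coupled with $\xi$, two applications of (1) give
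$$
D_0\ge E\log h_\pi(\xi)\ge E\ell_C(\xi)-I(\xi;C).\tag{12}
$$

Let $J$ be the first index with $\xi\in H_J$, and let $q$ be its law. Put $A=a_J$ and $L=\log p+\rho$. Then $E\ell_A(\xi)\ge\rho$. Taking $C=A$ in (12) and substituting in (11) gives
$$
\log V\le\log r-L .\tag{13}
$$

Now generate any $Y$ from $J$, conditionally independently of $\xi$. Put
$$
\bar A=E[A\mid Y],\qquad\sigma^2=E|A-\bar A|^2,\qquad\chi=E[(A-\bar A)\cdot\xi].
$$
Apply (12) first to a posterior draw $C=a_{J'}$ given $Y$, and then to $C=3A-2\bar A$. This gives
$$
E\log h_q(\xi)\ge\rho-\chi-I(J;Y),\qquad D_0\ge\rho+2\chi-4\sigma^2-\log r .
$$
Average the second bound with $D_0\ge-\log p$ and substitute in (11). The terms in $\chi$ cancel. Taking the infimum over $Y$ leaves
$$
\log V\le\tfrac12\log r+\Gamma-\tfrac32L .\tag{14}
$$
Combine (13) and (14) with weights $0.88$ and $0.12$:
$$
\log V\le0.94\log r+0.12\,\Gamma-1.06\,L .
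$$
Since $1.06(1-e^{-1/8})>0.12$, Lemma 3 gives $\log V\le0.94\log r+2.12\log\kappa$. $\blacksquare$

For the lower bounds, note that any IS distribution $Q$ and any $G\subseteq S$ satisfy, by Cauchy–Schwarz,
$$
\tilde E[Z^2]\ge P(G)^2/Q(G).\tag{15}
$$

**Proof of Proposition 1.** In $\mathbb R^r$, let $v_i=(e_1+\delta e_{i+1})/\sqrt{1+\delta^2}$ for $i<r$, and let $v_r=-e_1$. Take $g(x)=\max_iv_i\cdot x$ and $\gamma=t$. As $\delta\to0$, we have $p\to2\Phi(-t)<e^{-t^2/2}$.

The equal-weight mixture gives $H_r$ limiting mass at most $1/(2r)+\Phi(-2t)\le1/r$. ALOE gives it limiting mass $1/r$. Apply (15) with $G=H_r$ and $\delta$ small to obtain the first claim.

For arbitrary weights, some $a_i$ has weight at most $1/r$. The $v_j$ are linearly independent, so we can keep $v_i\cdot x=t$ and send all the other $v_j\cdot x$ to $-\infty$. Hence $\sup_S1/h_\pi\ge re^{-t^2/2}\ge rp$. $\blacksquare$

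**Proof of Theorem 4.** Here $g(x)=\|x\|_1$, and the dominating points are $\frac54\sigma$ for $\sigma\in\{-1,1\}^d$. For every $\pi$,
$$
\frac1r\sum_ih_\pi(a_i)=\int\prod_{j=1}^d\cosh\big(\tfrac54c_j\big)e^{-c_j^2/2}\,\pi(dc)\le e^{0.14d}.
$$
To check the constant, note that $\log\cosh y-0.32y^2$ is concave in $y^2$. Its maximum is attained at some $y\in(1.37,1.38)$ and equals $0.1388\ldots$.

On the other hand, $Ee^{|X_1|}=2\Phi(1)e^{1/2}<e^{1.021}$, so Markov's inequality gives $p\le e^{-0.229d}$. Therefore $R(\pi)\ge e^{0.089d}\ge2^{d/8}$.

For the variance, choose $\theta>0$ so that the density $f(y)=e^{\theta|y|}\phi(y)/\Lambda$, with normalizing constant $\Lambda$, has mean absolute value $5/4$. Two integrations by parts and the Riemann–Lebesgue lemma give
$$
\omega^2\int f(y)\cos(\omega y)\,dy\to-2\theta f(0)<0\qquad\text{as }\omega\to\infty .
$$
We can therefore fix $\omega$ and $\delta>0$ with $\int f(y)\cos(\omega y)\,dy=-e^{-\omega^2/2}-2\delta$. Define
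$$
G=\Big\{x:\ \gamma\le\|x\|_1\le\gamma+\sqrt d,\quad\frac1d\sum_j\cos(\omega x_j)\le-e^{-\omega^2/2}-\delta\Big\}\subseteq S .
$$
By the central limit theorem and the law of large numbers, the $f^{\otimes d}$-probability of $G$ has a positive limit. Since $p\le\Lambda^de^{-\theta\gamma}$, changing measure gives $P(G)\ge p\,e^{-O(\sqrt d)}$.

Under any $N(c,I_d)$, the variables $\cos(\omega x_j)$ are independent and have means at least $-e^{-\omega^2/2}$. By Hoeffding's inequality, $G$ has probability at most $e^{-d\delta^2/2}$ under each such law, and hence under every mixture. Now (15) gives
$$
V(\pi)\ge e^{d\delta^2/2-O(\sqrt d)},
$$
uniformly in $\pi$. $\blacksquare$
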